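\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\rR{{\mathbb R}}
\def\cV{{\cal V}}
\def\cB{{\cal B}}
\def\cH{{\cal H}}
\def\cF{{\cal F}}
\def\cO{{\cal O}}
\def\hG{\widehat{G}}
\def\tG{\widetilde{G}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\HS{{\rm HS}}
\def\proof{\noindent\textit{Proof:} }
\def\endproof{{\hfill $\blacksquare$ \medskip}}

\title{The Exact Distortion of Bandlimited Field Reconstruction From Ordered Samples at Unknown Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a periodic field with $b$ harmonics, sampled at $n$ independent uniform locations of which only the order is known. Kumar proved that the mean-squared error can be made at most $\pi^2b^2(2b+1)(1+o(1))/n$. Here the optimal coefficient of $1/n$ is found for every individual field, without noise and with Gaussian noise. An explicit estimate attains it uniformly, and a local minimax converse matches it.

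For noiseless samples, $1/n$ is not always the optimal rate. Near a nonconstant field $g$, the minimax error has order $1/n^2$ if $g$ has $2b$ distinct critical points, and order $1/n$ otherwise. In the first case the optimal coefficient is $\|g'\|_2^2/2$ whenever $g'(0)\neq0$. Finally, the minimax error over all fields bounded by one is asymptotic to $\pi^2b^2/(3n)$ if $b\to\infty$ and $b^2/n\to0$.
\end{abstract}

\section{Introduction}

Suppose that $n$ sensors are dropped independently and uniformly on $[0,1]$. They measure a real trigonometric polynomial $g$ of degree at most $b$, with $|g|\le1$. Their positions are not recorded, but their readings arrive in left-to-right order. Kumar~\cite{kumar13} introduced this problem and gave an estimate $\hG$ with
\begin{align}
n\,\eE\|\hG-g\|_2^2\le\pi^2b^2(2b+1)\,[1+O(n^{-1/2})]. \label{eq:old}
\end{align}
This paper asks how small the distortion can be made.

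Placing the $i$-th reading at $i/n$ displays the field after a small random warp of the axis. A warp cannot change the heights of the extrema, and most warps destroy bandlimitedness. The warps that keep the field bandlimited to first order form a finite-dimensional space. It will be shown that, without noise, only these warps contribute to the optimal distortion at order $1/n$. The results are the following.
\begin{enumerate}
\item For noise variance $\sigma^2\ge0$, an explicit estimate has distortion $(C_{\sigma^2}(g)+o(1))/n$, uniformly in $g$, where $C_{\sigma^2}$ is defined in (\ref{eq:C}). The estimate obeys a central limit theorem.
\item If the noise is absent or Gaussian, then $C_{\sigma^2}(g)$ is the exact local minimax constant at every field.
\item The worst-case constant is $\sigma^2(2b+1)+\pi^2b^2/3+O(b^{3/2})$. Its leading term remains exact if $b\to\infty$ with $b=o(\sqrt n)$.
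\item Without noise, the local minimax rate at a nonconstant field is $1/n^2$ if the field has $2b$ distinct critical points, and $1/n$ otherwise. Fields of the first kind form a nonempty open set. For them the exact constant is $\|g'\|_2^2/2$, provided that $g'(0)\ne0$.
\end{enumerate}

\noindent\textit{Prior art:} The closest works are \cite{kumar13} and its journal version~\cite{kumar15}. The latter allows additive noise and obtains distortion $O(1/n)$ from Riemann sums for the Fourier coefficients. The same estimate and rate were extended to renewal spacings by Kumar~\cite{kumar17} and to autoregressive spacings by Salgia and Kumar~\cite{salgia}. These results are upper bounds. The constant found here is strictly below that of the Riemann-sum estimate at every nonconstant field. Mallick and Kumar~\cite{mallick} obtain exponentially small error probability in a different model, with sensors confined to a finite grid. Pacholska et al.~\cite{pacholska} show that samples at unconstrained locations need not determine a bandlimited signal. Weller and Goyal~\cite{weller} study Cram\'er--Rao bounds under independent jitter. We know of no earlier exact minimax constant, or rate faster than $1/n$, for the model of~\cite{kumar13}.

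Three ideas used below are borrowed. Generalized least squares on order statistics is due to Lloyd~\cite{lloyd}, and its continuous form on the quantile process to Parzen~\cite{parzen}, for location and scale families. Out-of-band content has been used to correct timing errors in interleaved converters~\cite{divi}. The use of critical values as coordinates for polynomials with only real critical points goes back to Davis~\cite{davis}; see also \cite[App.~A]{milnor}.

\noindent\textit{Organization:} Section~\ref{sec:setup} fixes the model and lists the classical tools. Section~\ref{sec:results} states and proves the four results in turn. Section~\ref{sec:concl} concludes.

\section{Problem setup and classical tools}
\label{sec:setup}

\subsection{Field model}

Let $\cV_k$ be the space of real trigonometric polynomials of period $1$ and degree at most $k$. For a known $b\ge1$, put
\[
\cV=\cV_b,\qquad d=2b+1,\qquad \cB=\{g\in\cV:\|g\|_\infty\le1\}.
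\]
The norm of $L^2[0,1]$ is written $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and $j=\sqrt{-1}$. Let $P$ be the orthogonal projection onto $\cV$, and let $Q=I-P$.

Zeros are counted modulo $1$. A nonzero element of $\cV$ has at most $2b$ complex zeros, with multiplicity. Arbitrary values at $d$ distinct points can therefore be interpolated in $\cV$. Every $g\in\cB$ satisfies the Bernstein--Szeg\H{o} inequality~\cite[Sec.~5.1]{borwein}
\begin{align}
g'(t)^2+(2\pi b)^2g(t)^2\le(2\pi b)^2. \label{eq:szego}
\end{align}

\subsection{Sampling model and distortion}

Let $U_{1:n}<\dots<U_{n:n}$ be the ordered values of i.i.d.\ Uniform$[0,1]$ variables $U_1,\dots,U_n$. The observations are
\[
Y_i=g(U_{i:n})+W_i,\qquad 1\le i\le n.
\]
The $W_i$ are i.i.d.\ and independent of the locations. Their law is fixed, with mean zero and known variance $\sigma^2\ge0$. The model of~\cite{kumar13} is the case $\sigma=0$. The distortion of an estimate $G$, and the minimax distortion on a set $\cF\subset\cB$, are
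\[
D_n(G,g)=\eE\|G-g\|^2,\qquad R_n(\cF)=\inf_G\sup_{g\in\cF}D_n(G,g).
\]
Applying $P$ cannot increase the error, so estimates may be taken in $\cV$. Unless stated otherwise, $b$ and $\sigma$ are fixed, and constants $c$ may depend on them.

\subsection{Classical results}

Put $\beta(t)=U_{\lceil nt\rceil:n}-t$ for $0<t\le1$, and $\kappa(s,t)=\min(s,t)-st$.

\begin{fact}[Order statistics \cite{david,vaart}]
\label{fact:order}
For every $p\ge1$, $\eE\|\beta\|_\infty^p=O(n^{-p/2})$. For fixed $\eta>0$, $\pP(\|\beta\|_\infty>\eta)$ is exponentially small in $n$. Uniformly in $s$ and $t$,
\begin{align}
\eE[\beta(s)\beta(t)]=\kappa(s,t)/n+O(n^{-2}), \label{eq:cov}
\end{align}
and $\sqrt n\beta$ converges in law in $L^2$ to a Brownian bridge. Any two distinct spacings $Z,Z'$, among the $n+1$ cut out of $[0,1]$ by the locations, satisfy
\[
\pP(Z>x)=(1-x)^n,\qquad \eE Z^2=2\,\eE[ZZ']=\frac{2}{(n+1)(n+2)}.
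\]
\end{fact}

\begin{fact}[H\'ajek--Le Cam {\cite[Thm.~3.11.5]{vw}}]
\label{fact:lam}
Let the laws $\pP_{n,\theta}$, $\theta\in\rR^k$, be locally asymptotically normal (LAN). That is, under $\pP_{n,0}$ and for each $\theta$,
\[
\log(d\pP_{n,\theta}/d\pP_{n,0})=\theta^TZ_n-|\theta|^2/2+o_{\pP}(1),
\]
where $Z_n$ converges in law to ${\cal N}(0,I)$. Let $h_1,\dots,h_k$ be vectors in a Euclidean space. Then all estimates $T_n$ satisfy
\[
\sup_{a<\infty}\ \sup_{F\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in F}\
\eE_{n,\theta}\min\Big\{a,\Big\|T_n-\sum_l\theta_lh_l\Big\|^2\Big\}\ge\sum_l\|h_l\|^2.
\]
\end{fact}

Since the loss is truncated, this bound survives a change of $o(1)$ in each target, and a change of $o(1)$ in total variation in each law.

\begin{fact}[Borell's lemma \cite{borell}]
\label{fact:borell}
If $Z$ is uniform on a convex body and $\ell$ is a real affine function, then $(\eE|\ell(Z)|^p)^{1/p}\le c_p(\eE\,\ell(Z)^2)^{1/2}$ for $p\ge2$. The constant $c_p$ depends only on $p$.
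\end{fact}

\section{Optimal estimation from ordered samples}
\label{sec:results}

The constant is defined first. Its attainability and optimality come next, followed by its worst case and by the fields at which it vanishes.

\subsection{The distortion constant of a field}

Let $\cH$ consist of the absolutely continuous $v$ on $[0,1]$ with $v(0)=v(1)=0$ and $v'\in L^2$, normed by $\|v\|_\cH=\|v'\|$. Its reproducing kernel is $\kappa$, and it has the orthonormal basis
\begin{align}
\frac{\sin2\pi lt}{\sqrt2\,\pi l},\qquad \frac{1-\cos2\pi lt}{\sqrt2\,\pi l},\qquad l\ge1. \label{eq:basis}
\end{align}
To first order, the warp $t\mapsto t+v(t)$ adds $g'v$ to the field. Define $A=A_g:\cH\to L^2$ by $Av=g'v$. For $e\in L^2$, the function $v=A^*e$ solves $-v''=g'e$ with zero boundary values. Thus $AA^*$ has kernel $g'(s)\kappa(s,t)g'(t)$.

Put $M=M_g=A^*QA$ and $S_\eps=\eps(M+\eps)^{-1}$ for $\eps>0$. Let $S_0$ be the orthogonal projection onto
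\[
\ker M=\{v\in\cH:g'v\in\cV\}.
\]
For $\eps\ge0$, define
\begin{align}
K_\eps(g)=\eps P+PAS_\eps A^*P,\qquad C_\eps(g)=\tr K_\eps(g). \label{eq:C}
\end{align}

\begin{lemma}
\label{lem:C}
(i) Let $g$ be nonconstant, and let $t_1,\dots,t_{2m}$ be the real zeros of $g'$, with multiplicity. Write $g'=pq$, where $p(t)=\prod_l\sin\pi(t-t_l)$. Then
\begin{align}
\ker M=\{r/q:r\in\cV_{b-m},\ r(0)=0\},\qquad C_0(g)=\sum_{l=1}^{2(b-m)}\|g'v_l\|^2, \label{eq:C0}
\end{align}
where $(v_l)$ is any $\cH$-orthonormal basis of $\ker M$. In particular, $C_0(g)=0$ if and only if $m=b$.

(ii) Each $C_\eps$, $\eps\ge0$, is continuous on $\cV$. Also, $C_\eps\to C_0$ uniformly on $\cB$ as $\eps\downarrow0$.

(iii) For $\eps>0$ and $h\in\cV$, put
\[
J_\eps(h)=\min_{v\in\cH}\big\{\|v\|_\cH^2+\eps^{-1}\|h-g'v\|^2\big\}.
\]
Then $J_\eps(h)=\langle h,K_\eps^{-1}h\rangle$, with the inverse taken on $\cV$. The minimizer is $C^1$ and depends linearly on $h$.
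\end{lemma}

\proof (i) The number of real zeros is even by periodicity, and $p\in\cV_m$. Polynomial division in $e^{j2\pi t}$ shows that an element of $\cV$ which vanishes at the $t_l$, with their multiplicities, equals $pr$ for some $r\in\cV_{b-m}$. In particular $q\in\cV_{b-m}$, and $q$ has no real zero. If $v\in\cH$ and $g'v\in\cV$, then $g'v$ has this form because $v$ is bounded. Hence $v=r/q$ with $r(0)=0$. The reverse inclusion is immediate. Finally, $PAS_0=AS_0$ gives $C_0=\|AS_0\|_\HS^2$.

(ii) For $\eps>0$, continuity holds because $A_g$ is linear in $g$. By the spectral theorem, $S_\eps$ decreases strongly to $S_0$. Since $P$ has finite rank, $C_\eps\downarrow C_0$. Thus $C_0$ is upper semicontinuous.

Lower semicontinuity is clear at constant fields, where $C_0=0$. At any other $g$, consider the multiplication map $\cV_m\times\cV_{b-m}\to\cV$. Its differential at $(p,q)$ is $(\dot p,\dot q)\mapsto\dot pq+p\dot q$. In the kernel, $p$ divides $\dot p$, so the kernel is spanned by $(p,-q)$. The domain has dimension $d+1$, so the differential is onto.

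Consequently, if $g_i\to g$, then $g_i'=p_iq_i$ for large $i$, with $p_i\to p$ in $\cV_m$ and $q_i\to q$ in $\cV_{b-m}$. The space $\{r/q_i:r\in\cV_{b-m},\ r(0)=0\}$ lies in $\ker M_{g_i}$. The sum of $\|g_i'v\|^2$ over an orthonormal basis of this space is at most $C_0(g_i)$, and it tends to $C_0(g)$. Hence $C_0$ is continuous. Dini's theorem gives the uniform convergence.

(iii) The minimizer is $A^*(AA^*+\eps)^{-1}h$, which is $C^1$, and the minimum is $\langle h,(AA^*+\eps)^{-1}h\rangle$. The inverse of $P(AA^*+\eps)^{-1}P$ on $\cV$ is the Schur complement
\[
\eps P+PA\big[I-A^*Q(QAA^*Q+\eps)^{-1}QA\big]A^*P.
\]
The bracket equals $I-M(M+\eps)^{-1}=S_\eps$. \endproof

For example, if $b=2$ and $g(t)=\cos2\pi t$, then (\ref{eq:basis}) and (\ref{eq:C0}) give $C_0(g)=2$. The constant in (\ref{eq:old}) is $20\pi^2$.

\subsection{An estimate that attains the constant}

Form the step function $Y(t)=Y_{\lceil nt\rceil}$, and let $\tG$ be the point of $\cB$ nearest to $PY$ in $L^2$. Set $\eps=\sigma^2$ if $\sigma>0$, and $\eps=n^{-1/5}$ if $\sigma=0$. The proposed estimate fits a field and a warp together:
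\begin{align}
(\hG,\widehat v)=\arg\min_{h\in\cV,\ v\in\cH}\big\{\|Y-h-\tG'v\|^2+\eps\|v\|_\cH^2\big\}. \label{eq:est}
\end{align}
Minimizing over $h$ and then over $v$ gives
\[
\hG=L_{\tG}Y,\qquad L_f:=P-PA_f(M_f+\eps)^{-1}A_f^*Q.
\]
The out-of-band part $QY$ is thus used to correct the in-band part $PY$.

\begin{theorem}[Distortion and central limit]
\label{thm:upper}
For every $b\ge1$ and $\sigma\ge0$,
\[
\sup_{g\in\cB}\big|nD_n(\hG,g)-C_{\sigma^2}(g)\big|\longrightarrow0.
\]
For each $g\in\cB$, $\sqrt n(\hG-g)$ converges in law to ${\cal N}(0,K_{\sigma^2}(g))$.
\end{theorem}

\proof The error is first linearized, and then its covariance is computed.

For $e\in L^2$ with Fourier coefficients $e_k$, put $\|e\|_*^2=\sum_k|e_k|^2/(1+k^2)$. If $f\in\cV$ and $v\in\cH$, then $f'v$ vanishes at both endpoints and $\|(f'v)'\|\le c\|f\|\|v\|_\cH$. By duality, $\|A_f^*e\|_\cH\le c\|f\|\|e\|_*$. Also, $\|Pe\|\le c\|e\|_*$ and $\|Qe\|_*\le\|e\|_*$. The resolvent identity now gives, for $f,g\in\cB$,
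\begin{align}
\|L_ge\|\le c\eps^{-1}\|e\|_*,\qquad
\|(L_f-L_g)e\|\le c\eps^{-2}\|f-g\|\,\|e\|_*. \label{eq:L}
\end{align}

Take $e=Y-g$, and put $w(t)=W_{\lceil nt\rceil}$. Taylor's formula gives $e=g'\beta+w+\rho$ with $|\rho|\le2\pi^2b^2\beta^2$. Convexity of $\cB$ gives $\|\tG-g\|\le\min(2,\|Pe\|)$. Each $L_f$ is the identity on $\cV$, so $\hG-g=L_{\tG}e$. Writing $L=L_g$, we obtain
\begin{align}
\hG-g=L(g'\beta+w)+r_n,\qquad
\|r_n\|\le c\eps^{-2}\big[\|\beta\|_\infty^2+\min(1,\|e\|_*)\|e\|_*\big]. \label{eq:lin}
\end{align}
If $\sigma=0$, then $\|e\|_*\le c\|\beta\|_\infty$. By Fact~\ref{fact:order},
\begin{align}
(\eE\|r_n\|^p)^{1/p}=O(n^{-3/5})\quad\mbox{for every }p\ge1. \label{eq:rem}
\end{align}

Let $\sigma>0$. Each Fourier coefficient of $w$ is a combination of the $W_i$ with weights of modulus at most $1/n$. Hence $n\eE\|w\|_*^2$ is at most an absolute constant times the noise variance. For bounded noise, Minkowski's inequality also gives $n^2\eE\|w\|_*^4=O(1)$. Splitting $W_i$ into a bounded centered part and a centered part of small variance shows that $n\|w\|_*^2$ is uniformly integrable. Since $\|e\|_*\le c\|\beta\|_\infty+\|w\|_*$, it follows that $n\eE\|r_n\|^2\to0$ uniformly on $\cB$. The remainder is thus negligible in both cases.

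The terms $L(g'\beta)$ and $Lw$ are independent, and the second is centered. By (\ref{eq:cov}) and (\ref{eq:L}),
\begin{align}
n\eE\|L(g'\beta)\|^2=\|LA\|_\HS^2+O(\eps^{-2}/n). \label{eq:var}
\end{align}
The covariance of $\sqrt n\,w$ is $\sigma^2\Pi_n$, where $\Pi_n$ averages over the $n$ steps. If $\sigma>0$, then (\ref{eq:L}) bounds $\|(L^*h)'\|$ by $c\|h\|$. Hence $\|L(I-\Pi_n)\|_\HS=O(1/n)$. Uniformly on $\cB$, therefore,
\[
nD_n(\hG,g)=\tr L(AA^*+\sigma^2)L^*+o(1).
\]
Direct multiplication gives $LA=PAS_\eps$ and
\[
L(AA^*+\sigma^2)L^*=\sigma^2P+PA(\eps^2+\sigma^2M)(M+\eps)^{-2}A^*P.
\]
For $\eps=\sigma^2$, this is $K_{\sigma^2}$. For $\sigma=0$, its trace lies between $C_0$ and $C_\eps$, because $S_0\le S_\eps^2\le S_\eps$. Lemma~\ref{lem:C}(ii) proves the first claim.

If $\sigma>0$, then $L$ does not depend on $n$. The central limit follows from Fact~\ref{fact:order} and from Lindeberg's theorem for $\sqrt nLw$. If $\sigma=0$, let $L^\eta$ be the operator $L$ with a fixed $\eta>0$ in place of $\eps$. Then $\sqrt nL^\eta(g'\beta)$ converges to ${\cal N}(0,PAS_\eta^2A^*P)$. As in (\ref{eq:var}),
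\[
n\eE\|(L-L^\eta)(g'\beta)\|^2\longrightarrow\|PA(S_0-S_\eta)\|_\HS^2.
\]
Letting $\eta\downarrow0$ proves the second claim. \endproof

\noindent\textit{Remark:} The Riemann-sum estimate of \cite{kumar15,kumar17} has coefficients $n^{-1}\sum_iY_ie^{-j2\pi ki/n}$, $|k|\le b$. These agree with the coefficients of $PY$ up to factors $1+O(1/n)$. The computation above, with $L=P$, shows that its constant is $\sigma^2d+\|PA\|_\HS^2$. The excess over $C_{\sigma^2}(g)$ is $\tr PA(I-S_{\sigma^2})A^*P$, which vanishes only if $A^*\cV\subset\ker M$. For nonconstant $g$, the function $v=A^*g'$ has $v'(0)-v'(1)=\|g'\|^2>0$. Every function in the kernel (\ref{eq:C0}) has $v'(0)=v'(1)$. The improvement is therefore strict at every nonconstant field and every noise level.

\subsection{No estimate has a smaller constant}

\begin{theorem}[Exact minimax constant]
\label{thm:lower}
Let the noise be zero or Gaussian. For every nonempty relatively open $\cF\subset\cB$,
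\[
\lim_{n\to\infty}nR_n(\cF)=\sup_{g\in\cF}C_{\sigma^2}(g).
\]
In particular, this limit tends to $C_{\sigma^2}(g)$ as $\cF$ shrinks to any $g\in\cB$.
\end{theorem}

\proof The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $g\in\cF$ such that $\|g\|_\infty<1$, $g'(0)\ne0$, and all real zeros of $g'$ are simple. The last two conditions fail only within a proper algebraic subset of $\cV$, so such fields are dense in $\cF$. By continuity of $C_{\sigma^2}$, it suffices to show that $\liminf nR_n(\cF)\ge C_{\sigma^2}(g)$. The method is to reveal suitably warped locations, which makes the data i.i.d.

\textit{Gaussian noise.} Choose a basis $h_1,\dots,h_d$ of $\cV$ that is orthonormal for $J_{\sigma^2}$. Put $h_\theta=\sum_l\theta_lh_l$, and let $v_\theta$ be the corresponding minimizer in Lemma~\ref{lem:C}(iii). Define
\[
g_\theta=g+h_\theta/\sqrt n,\qquad \psi_\theta(x)=x-v_\theta(x)/\sqrt n.
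\]
For fixed $\theta$ and large $n$, we have $g_\theta\in\cF$, and $\psi_\theta$ is an increasing $C^1$ bijection of $[0,1]$. Reveal the pairs $(X_i,g_\theta(U_i)+W_i)$, where $X_i=\psi_\theta^{-1}(U_i)$. Sorting them by $X_i$ reproduces the law of the observations.

The pairs are i.i.d. The density of $X_i$ is $\psi_\theta'$. Given $X_i=x$, the reading is Gaussian with variance $\sigma^2$ and mean
\[
g_\theta(\psi_\theta(x))=g(x)+(h_\theta-g'v_\theta)(x)/\sqrt n+O(1/n).
\]
Expanding the log-likelihood gives LAN with score $-v_\theta'(X)+\sigma^{-2}(h_\theta-g'v_\theta)(X)W$. The variance of this score is $J_{\sigma^2}(h_\theta)=|\theta|^2$. Fact~\ref{fact:lam}, applied to $\sqrt n(G-g)$ for an arbitrary estimate $G$, gives the lower bound $\sum_l\|h_l\|^2=\tr K_{\sigma^2}$.

\textit{No noise.} Let $0<t_1<\dots<t_{2m}<1$ be the critical points of $g$. Assume $m<b$, since otherwise $C_0(g)=0$. A field $f$ near $g$ has exactly $2m$ critical points $t_l(f)$, and they depend smoothly on $f$. Put
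\begin{align}
\Lambda(f)=\big(f(0),f(t_1(f)),\dots,f(t_{2m}(f))\big). \label{eq:Lambda}
\end{align}
Because $g'(t_l)=0$, the differential is
\begin{align}
d\Lambda(g)h=\big(h(0),h(t_1),\dots,h(t_{2m})\big), \label{eq:dLambda}
\end{align}
which is onto by interpolation. Near $g$, the set $\{f:\Lambda(f)=\Lambda(g)\}$ is therefore a smooth manifold. By Lemma~\ref{lem:C}(i), its tangent space is $\{g'v:v\in\ker M\}$.

A field $f$ on this manifold has the same critical values as $g$. Matching corresponding monotone arcs defines an increasing homeomorphism $\psi_f$ of the circle with $f\circ\psi_f=g$. It fixes $0$, since $f(0)=g(0)$. Away from the critical points, $\psi_f(x)$ is jointly smooth in $(f,x)$ by the implicit function theorem. Near $t_l$, use the coordinate
\begin{align}
s_f(t)=\operatorname{sgn}(t-t_l(f))\,|f(t)-f(t_l(f))|^{1/2}. \label{eq:morse}
\end{align}
By Taylor's formula, $s_f(t)$ is $t-t_l(f)$ times a positive smooth function of $(f,t)$. Hence $\psi_f=s_f^{-1}\circ s_g$ is jointly smooth there too.

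Let $(v_l)$ be an orthonormal basis of $\ker M$, and put $v_\theta=\sum_l\theta_lv_l$. A chart of the manifold supplies fields $g_\theta=g+g'v_\theta/\sqrt n+O(1/n)$ on it. Differentiating $f\circ\psi_f=g$ gives
\[
\psi_{g_\theta}(x)=x-v_\theta(x)/\sqrt n+O(1/n)\quad\mbox{in }C^1.
\]
Reveal $X_i=\psi_{g_\theta}^{-1}(U_i)$. The observations are $g(X_{i:n})$, a function of the $X_i$ that does not involve $\theta$. The $X_i$ are i.i.d.\ with density
\begin{align}
1-\big(v_\theta'(x)+o(1)\big)/\sqrt n, \label{eq:density}
\end{align}
uniformly in $x$. Since $\|v_\theta'\|=|\theta|$ and the remainder integrates to zero, this family is LAN. Fact~\ref{fact:lam} gives the lower bound $\sum_l\|g'v_l\|^2=C_0(g)$. \endproof

\subsection{The worst case and its dependence on bandwidth}

\begin{theorem}
\label{thm:worst}
(i) For $b\ge2$ and $\sigma\ge0$,
\[
\max\Big\{2(b-1)^2,\ \frac{\pi^2b^2}{3}-11b^{3/2}\Big\}\le
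\max_\cB C_{\sigma^2}-\sigma^2d\le\frac{\pi^2b^2}{3}+2b(1+\log2b).
\]
(ii) Let $b=b_n\to\infty$ with $b^2/n\to0$. For any fixed noise law,
\[
R_n(\cB)=(1+o(1))\,\frac{\pi^2b^2}{3n}.
\]
\end{theorem}

\proof (i) Put $u(t)=t(1-t)$. Since $S_0\le S_{\sigma^2}\le I$,
\[
C_0(g)\le C_{\sigma^2}(g)-\sigma^2d\le\|A\|_\HS^2=\int_0^1ug'^2.
\]
For $1\le k\le b/2$, take $g(t)=\cos2\pi(b-k)t$. Then $q$ is constant, and $\ker M$ is spanned by the functions (\ref{eq:basis}) with $l\le k$. Hence
\[
C_0(g)=\int_0^1g'(t)^2\sum_{l\le k}\frac{1-\cos2\pi lt}{\pi^2l^2}\,dt
=2(b-k)^2\sum_{l\le k}\frac1{l^2}
\ge\frac{\pi^2b^2}3-\frac{2b^2}k-\frac{2\pi^2bk}3.
\]
The choices $k=1$ and $k=\lfloor\sqrt b\rfloor$ give the two lower bounds.

For the upper bound, let $g=\sum_{|k|\le b}a_ke^{j2\pi kt}\in\cB$ and $\gamma_k=(b^2-k^2)^{1/2}$. Write $b^2-kl=\gamma_k\gamma_l+E_{kl}$. Then
\[
0\le E_{kl}=\tfrac12\big[(k-l)^2+(\gamma_k-\gamma_l)^2\big]
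\le\tfrac12\big[(k-l)^2+|k^2-l^2|\big]\le b|k-l|.
\]
The Fourier coefficients of $u$ are $u_k=-1/(2\pi^2k^2)$ for $k\ne0$. Therefore
\begin{align*}
\int u\big[g'^2-(2\pi b)^2g^2\big]
&=-4\pi^2\int u\Big|\sum_k\gamma_ka_ke^{j2\pi kt}\Big|^2-4\pi^2\sum_{k\ne l}a_k\bar a_lu_{l-k}E_{kl}\\
&\le2b\sum_{k\ne l}\frac{|a_k||a_l|}{|k-l|}\le4b(1+\log2b).
\end{align*}
By (\ref{eq:szego}), $\int u[g'^2+(2\pi b)^2g^2]\le(2\pi b)^2/6$. Averaging the two inequalities yields
\begin{align}
\int ug'^2\le\pi^2b^2/3+2b(1+\log2b). \label{eq:weighted}
\end{align}

(ii) In this part, constants do not depend on $b$. For the upper bound, use the estimate $PY$ and the decomposition $Y-g=g'\beta+w+\rho$. We have
\[
n\eE\|Pw\|^2\le\sigma^2d,\qquad n\eE\|\rho\|^2=O(b^4/n),\qquad
n\eE\|g'\beta\|^2=\int ug'^2+O(b^2/n).
\]
The first two quantities are $o(b^2)$, so (\ref{eq:weighted}) gives the upper bound.

For the lower bound, assume $\sigma=0$, since an estimate can simulate the noise. We construct warps of a cosine that are very nearly bandlimited. Fix $k$, and put $m=b-k$ and $\omega=2\pi m$. Let $v_1,\dots,v_{2k}$ be the functions (\ref{eq:basis}) with $l\le k$. Fix $\theta\in\rR^{2k}$ and put $v_\theta=\sum_l\theta_lv_l$. Choose $\alpha(t)=\sum_{l=1}^k\alpha_le^{j2\pi lt}$ such that
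\[
2\operatorname{Im}(\alpha(t)-\alpha(0))=\omega v_\theta(t)/\sqrt n.
\]
Then $\|\alpha\|_{C^2}=O(b/\sqrt n)=o(1)$. Define
\[
\varphi(t)=t+\frac2\omega\big[\arg(1+\alpha(t))-\arg(1+\alpha(0))\big]
=t+\frac{v_\theta(t)}{\sqrt n}+O(b/n),
\]
where the remainder is measured in $C^2$. For large $n$, this is an increasing bijection of $[0,1]$. For some constant $\zeta$ of modulus one,
\[
f_\theta(t):=\cos\omega\varphi(t)=\operatorname{Re}\Big[\zeta e^{j\omega t}\,\frac{1+\alpha(t)}{1+\bar\alpha(t)}\Big].
\]

Replace $1/(1+\bar\alpha)$ by $\sum_{l=0}^{N}(-\bar\alpha)^l$, where $N=\lfloor m/k\rfloor$. The bracket then has frequencies in $[0,b]$, so its real part lies in $\cV$. The change in $C^1$ norm is $O(b(cb/\sqrt n)^N)$. This is smaller than every power of $1/n$. Indeed, for $b\le n^{1/4}$ the base is $O(n^{-1/4})$ and $N\to\infty$. For larger $b$, the base is eventually below $1/2$ and $N\ge n^{1/4}/(2k)$. Dividing by the sup norm if it exceeds one, we obtain $g_\theta\in\cB$ with $\|g_\theta-f_\theta\|_{C^1}\le n^{-20}$ for large $n$.

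We claim that the laws of the observations under $f_\theta$ and $g_\theta$ are within $O(1/n)$ in total variation. Divide $[0,1]$ into cells of length $n^{-6}$. Call a cell good if the slope $a$ of $f_\theta$ at its left endpoint satisfies $|a|\ge n^{-2}$. For large $n$ we have $\|f_\theta''\|_\infty\le n$. The other cells thus lie in $\{\omega\varphi'|\sin\omega\varphi|\le2n^{-2}\}$, which has measure $O(n^{-2})$. With probability $1-O(1/n)$, the locations fall in distinct good cells, and the cells then determine their order.

On a good cell, both fields have slope $a(1+O(n^{-3}))$. Their values differ by at most $n^{-20}$, while $|a|n^{-6}\ge n^{-8}$. Given the cell, both readings are therefore within $O(n^{-3})$ in total variation of the same uniform law on an interval of length $|a|n^{-6}$. Coupling first the cells and then the readings proves the claim.

Under $f_\theta$, the observations are $\cos\omega X_{i:n}$, where $X_i=\varphi(U_i)$. These variables have a density of the form (\ref{eq:density}), so their laws are LAN. Moreover, uniformly in $t$,
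\[
(\sqrt n/\omega)\big(g_\theta(t)-\cos\omega t\big)=-v_\theta(t)\sin\omega t+o(1).
\]
For $m>k$, the map $v\mapsto-\sqrt2\,v\sin\omega t$ is an $L^2$ isometry on $\cV_k$. Given an estimate $G$, project $(\sqrt n/\omega)(G-\cos\omega t)$ onto the range of this map and pull it back. The result estimates $v_\theta/\sqrt2+o(1)$ in the fixed space $\cV_k$, with no larger error. By Fact~\ref{fact:lam},
\[
\liminf_{n\to\infty}\frac{nR_n(\cB)}{\omega^2}\ge\frac12\sum_{l=1}^{2k}\|v_l\|^2=\frac1{2\pi^2}\sum_{l=1}^k\frac1{l^2}.
\]
Since $\omega\sim2\pi b$, letting $k\to\infty$ gives the lower bound. \endproof

\subsection{Fields with distortion of order $1/n^2$}

From here on, $\sigma=0$. Let $\cO$ be the set of $g\in\cV$ with $2b$ distinct real critical points, and let $\cO^*=\{g\in\cO:g'(0)\ne0\}$. For such fields the zeros of $g'$ are simple. Hence both sets are open, and both contain $\sin2\pi bt$. By (\ref{eq:dLambda}), the map (\ref{eq:Lambda}) is a local diffeomorphism $\Lambda:\cO^*\to\rR^d$.

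Let $\widehat\Lambda$ be the list that starts with $(Y_1+Y_n)/2$ and continues with the strict local extrema $Y_i$, $1<i<n$, of the sequence of readings, in order. If exactly one $f\in\cO^*$ satisfies
\begin{align}
\Lambda(f)=\widehat\Lambda\qquad\mbox{and}\qquad\|f-\hG\|\le n^{-0.52}, \label{eq:switch}
\end{align}
set $G^*=f$. Otherwise set $G^*=\hG$. Since $\|G^*-\hG\|\le n^{-0.52}$ always holds, $G^*$ also satisfies Theorem~\ref{thm:upper} on all of $\cB$. It needs no advance knowledge of whether $g\in\cO^*$.

\begin{theorem}[Exact constant at rate $1/n^2$]
\label{thm:fast}
Uniformly on compact subsets of $\cO^*\cap\cB$,
\[
n^2D_n(G^*,g)\longrightarrow\tfrac12\|g'\|^2.
\]
Conversely, every nonempty relatively open $\cF\subset\cB$ satisfies
\[
\liminf_{n\to\infty}n^2R_n(\cF)\ge\tfrac12\sup_{g\in\cF}\|g'\|^2.
\]
Hence $n^2R_n(\cF)$ converges to the right side if the closure of $\cF$ lies in $\cO^*$.
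\end{theorem}

\proof The proof has three steps. In the first two, constants are uniform on the given compact set.

\textit{Step 1: a tail bound for $\hG$.} Let $h\in\cV$, $v\in\cH$ and $x\in\{0,t_1,\dots,t_{2b}\}$. For small $\tau$, we have $|g'v|\le c\sqrt\tau\|v\|_\cH$ on $[x,x+\tau]$. This follows from $v(0)=0$ if $x=0$, and from $g'(x)=0$ otherwise. Averaging over the interval gives
\[
|h(x)|\le c\tau\|h\|+c\sqrt\tau\|v\|_\cH+\tau^{-1/2}\|h-g'v\|.
\]
There are $d$ such points $x$, so $\|h\|\le c\max_x|h(x)|$. Taking $\tau=\sqrt\eps$ and absorbing the first term gives $\|h\|^2\le c\sqrt\eps J_\eps(h)$ for small $\eps$. By Lemma~\ref{lem:C}(iii), $C_\eps(g)\le c\sqrt\eps$.

Recall that $\eps=n^{-1/5}$ and $\|LA\|_\HS^2\le C_\eps(g)$. Thus (\ref{eq:var}) gives $\eE\|L(g'\beta)\|^2=O(n^{-1.1})$. Each of the $d$ coordinates of $L(g'\beta)$ is affine in $(U_{1:n},\dots,U_{n:n})$, a vector that is uniform on a simplex. Fact~\ref{fact:borell}, (\ref{eq:lin}) and (\ref{eq:rem}) give
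\[
(\eE\|\hG-g\|^p)^{1/p}=O(n^{-0.55})\quad\mbox{for every }p\ge1.
\]
Let $\Delta$ be the largest spacing. By Markov's inequality and Fact~\ref{fact:order}, the event
\[
{\cal E}=\big\{\|\hG-g\|\le\tfrac12n^{-0.52},\ \Delta\le n^{-3/4}\big\}
\]
fails with probability smaller than every power of $1/n$. Since $\eE\|G^*-g\|^4$ is bounded, its complement contributes $o(n^{-2})$ to the distortion.

\textit{Step 2: the error on ${\cal E}$.} Almost surely no two readings are equal. The difference $Y_{i+1}-Y_i$ has the sign of $g'$ on $[U_{i:n},U_{i+1:n}]$, unless this interval contains a critical point. On ${\cal E}$ and for large $n$, the readings therefore have exactly $2b$ interior extrema. The $l$-th is taken within $\Delta$ of $t_l$, so its value is $g(t_l)+O(\Delta^2)$. By periodicity,
\[
\tfrac12(Y_1+Y_n)=g(0)+\xi g'(0)+O(\Delta^2),\qquad \xi:=\tfrac12(U_{1:n}+U_{n:n}-1).
\]
As $g'(t_l)=0$, these relations and (\ref{eq:dLambda}) say that
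\[
\widehat\Lambda=\Lambda(g)+d\Lambda(g)(\xi g')+O(\Delta^2).
\]
By the inverse function theorem, the equation $\Lambda(f)=\widehat\Lambda$ has exactly one solution in a fixed neighborhood of $g$. It is $f=g+\xi g'+O(\Delta^2)$. Since $|\xi|\le\Delta$, the ball in (\ref{eq:switch}) contains this solution for large $n$. That ball also lies in the fixed neighborhood. Hence
\[
G^*-g=\xi g'+O(n^{-3/2})\quad\mbox{on }{\cal E}.
\]
The variable $2\xi$ is a difference of two spacings, so $\eE\xi^2=1/(2(n+1)(n+2))$. This proves the first claim.

\textit{Step 3: the converse.} Fix $g\in\cF$, and choose $\delta>0$ such that $g(\cdot+\theta)\in\cF$ for $|\theta|\le\delta$. Draw $\theta$ uniformly from $[-\delta,\delta]$. Reveal the real numbers $X_i=U_i+\theta$, which determine the observations $g(X_{i:n})$.

The posterior law of $\theta$ is uniform on $[X_{n:n}-1,X_{1:n}]\cap[-\delta,\delta]$. The first interval contains $\theta$ and has length $\ell=U_{1:n}+1-U_{n:n}$. Given the $U_i$, it lies inside $[-\delta,\delta]$ with probability at least $1-\ell/\delta$. In that case the posterior variance of $g(\cdot+\theta)$ in $L^2$ is $\|g'\|^2\ell^2/12+O(\ell^3)$. By Fact~\ref{fact:order}, $\eE\ell^2=6/((n+1)(n+2))$ and $\eE\ell^3=O(n^{-3})$. The Bayes distortion, and hence $R_n(\cF)$, is at least $\|g'\|^2/(2n^2)-O(n^{-3})$. \endproof

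The last result identifies the optimal rate near every nonconstant field.

\begin{theorem}[Dichotomy]
\label{thm:dich}
Let $g_0\in\cB$ be nonconstant, and let $\cF$ be a sufficiently small relatively open neighborhood of $g_0$ in $\cB$. Then $R_n(\cF)=\Theta(n^{-2})$ if $g_0\in\cO$, and $R_n(\cF)=\Theta(n^{-1})$ otherwise.
\end{theorem}

\proof Suppose that $g_0\notin\cO$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:C}(i), it suffices to find $f\in\cF$ such that $f'$ has fewer than $2b$ real zeros, with multiplicity. If $g_0$ itself does not qualify, then $g_0'$ has a real zero $x$ of order $\mu\ge2$. For small $\eta>0$, the field $f_\eta=(g_0+\eta g_0'')/(1+4\pi^2b^2\eta)$ lies in $\cF$. As $\eta\to0$, the function $\eta^{-\mu/2}f_\eta'(x+\sqrt\eta z)$ converges locally uniformly to a nonzero multiple of $z^\mu+\mu(\mu-1)z^{\mu-2}$. This polynomial has nonreal zeros. By Hurwitz's theorem so does $f_\eta'$, and $f_\eta$ qualifies.

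Now suppose that $g_0\in\cO$. Theorem~\ref{thm:fast} gives the lower bound, and also the upper bound if $g_0'(0)\ne0$. It remains to construct an estimate on $\cF$ when $g_0'(0)=0$. By symmetry, assume that $0$ is a local maximum. For $g\in\cF$, label the critical points $t_l(g)$ continuously, with $x_0:=t_1(g)$ near $0$. Put
\[
\Gamma=U_{2:n}+\sum_l\min_i\operatorname{dist}(t_l(g),U_i),
\]
with distances taken modulo $1$. Then $\eE\Gamma^2=O(n^{-2})$. We work on the event that $\|\beta\|_\infty$ is below a small fixed constant. Its complement has exponentially small probability.

Fix a small window around each $t_l(g_0)$ on the circle. Among the readings with $i/n$ in the $l$-th window, let $y_l$ be the largest if $t_l$ is a maximum, and the smallest otherwise. Then $y_l=g(t_l(g))+O(\Gamma^2)$.

The map that sends $f$ to $t_1(f)$ and its $2b$ critical values is a local diffeomorphism at $g_0$. Indeed, a vector in the kernel of its differential vanishes at every $t_l(g_0)$, so it equals $\lambda g_0'$. The derivative of $t_1$ in that direction is $-\lambda$, which forces $\lambda=0$. Let $f$ be the field near $g_0$ with $t_1(f)=0$ and critical values $y_l$. Then
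\[
f=g(\cdot+x_0)+O(\Gamma^2).
\]

To estimate the shift, use the coordinate (\ref{eq:morse}) at $t_1$, and put $\widehat s=\operatorname{sgn}(Y_1-Y_2)\sqrt{y_1-Y_1}$. Since $|s_g(U_{1:n})|=\sqrt{g(x_0)-Y_1}$, the moduli of $\widehat s$ and $s_g(U_{1:n})$ differ by $O(\Gamma)$. Their signs agree unless $U_{1:n}\le x_0\le U_{2:n}$, and in that case both are $O(\Gamma)$. Thus $\widehat s=s_g(U_{1:n})+O(\Gamma)$. Joint smoothness of (\ref{eq:morse}) gives
\[
\widehat x:=s_f^{-1}(\widehat s)=U_{1:n}-x_0+O(\Gamma)=-x_0+O(\Gamma).
\]
Consequently $\|f(\cdot+\widehat x)-g\|=O(\Gamma)$. Output the point of $\cB$ nearest to $f(\cdot+\widehat x)$, or $0$ if the construction is undefined. The distortion is $O(n^{-2})$ uniformly on $\cF$. \endproof

\section{Conclusions}
\label{sec:concl}

For ordered samples at unknown uniform locations, the optimal coefficient of $1/n$ in the distortion was identified at every bandlimited field, without noise and with Gaussian noise. It is attained by fitting the field and the warp of the axis together. Its worst case is asymptotic to $\pi^2b^2/3$ for large bandwidth. For noiseless samples, the local minimax rate at a nonconstant field improves to $1/n^2$ exactly when the field has $2b$ distinct critical points. The constant at that rate is $\|g'\|^2/2$ if $g'(0)\ne0$. Two constants were not determined: the one at rate $1/n^2$ when $g'(0)=0$, and the optimal one at fixed bandwidth for a known non-Gaussian noise law.

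\end{document}
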